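# A Short Analysis of Decision Weighting for Piecewise-Stationary Memoryless Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The decision weighting scheme of Shamir and Merhav compresses memoryless sources with abruptly changing statistics using a fixed number of states. Their main theorem bounds its average redundancy in four regions, with rates ranging from $O(\log N/N)$ to $O(\log\log N/\log N)$. A short, self-contained proof of this theorem is given for the unmodified scheme. The probability of a missed transition is bounded by the Cauchy–Schwarz inequality, without the method of types or constrained optimization. The cost of a misplaced transition is bounded one letter at a time. The proof needs a weaker assumption on the segment lengths and gives smaller bounds in three of the four regions.**

*Index Terms*— **Bhattacharyya coefficient, change detection, piecewise-stationary memoryless source, redundancy, sequential coding, universal coding, weighting.**

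## I. Introduction

A universal code for a stationary source can learn from its entire past. When the statistics change abruptly, the code must also decide how much of the past to forget. The basic model for this problem is the *piecewise-stationary memoryless source* (PSMS), whose letter probabilities are constant between unknown transition times.

Merhav [8] showed that, for $N$ letters from an alphabet of size $r$ and a fixed number $C$ of transitions, the optimal redundancy is asymptotically

$$\left(\frac{r-1}{2}(C+1)+C\right)\frac{\log N}{N}.$$

Willems [14] arranged the mixture over all segmentations in a transition diagram with one state for each possible time of the last transition. Shamir and Merhav [11] found weights with which this diagram attains the optimum, but its size grows linearly with time. Restricting the segmentations by a data-independent rule gives logarithmic per-letter complexity and redundancy $O(C\log^2N/N)$ [4], [13], [15].

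The *decision weighting* (DW) scheme of [11] keeps only a fixed number of states. It selects them by the two-sample statistic of Ziv [16] and Gutman [3]. The result that Shamir and Merhav call their main theorem for this scheme [11, Theorem 3] shows that the optimal order $\log N/N$ is retained when the transitions are large. Its proof, including the pointwise bound on which it relies, occupies four appendices. Shamir and Costello [10] later developed another fixed-complexity scheme, but we know of no other proof of the theorem for DW.

This paper proves that theorem in full. Three ideas are taken from [11]: following one path through the diagram (see also [6], [14]), using every third state for the pointwise bound, and separating the event that a transition is missed. The two long parts of the original proof are replaced.

1) *Missed transitions.* In [11, Appendix C], the method of types leads to a constrained minimization over four distributions, which is relaxed and then solved with Lagrange multipliers. Here the same exponent comes from one application of the Cauchy–Schwarz inequality (Lemma B.1).

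2) *Misplaced transitions.* In [11, Appendix D], each estimated segment is compared with a mixture of three source distributions whose proportions depend on the data. Controlling these mixtures takes two lemmas, with separate estimates for finite and infinite divergence. Here each estimated segment is compared with one fixed, slightly smoothed source distribution. A single-letter estimate then covers both cases.

The individual tools are familiar. The sum of maximum likelihoods is Shtarkov's [12], and it also arises as an exponential moment of the one-sample likelihood-ratio statistic (see [2]). Normalized geometric means of distributions govern the error exponents of two-sample tests [1], [5], and Ramdas [9] studies such exponents by comparing a universal code with the likelihood ratio. Smoothing a distribution to avoid zero probabilities is also standard.

Section II fixes the notation, and Section III derives the one fact needed about stationary coding. Section IV describes the scheme and states the results, and Section V concludes. The proofs are in Appendices A and B. No result of [11] is assumed.

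## II. Notation and Definitions

The alphabet $\Sigma$ has $r\ge2$ letters, and logarithms are to base 2. A PSMS is specified by probability mass functions (PMFs) $\Theta=(P_0,\dots,P_C)$ and times

$$1=t_0<t_1<\dots<t_C<t_{C+1}=N+1.$$

The letters of $x^N=(x_1,\dots,x_N)$ are independent, and $x_n$ has PMF $P_i$ in the $i$th *segment* $t_i\le n<t_{i+1}$. We write $P(x^N)$ for the probability of $x^N$ and consider only sequences for which it is positive.

For a PMF $V$ and a string $y$ of length $|y|$, let $V(y)$ be the product of the letter probabilities. The maximum likelihood of $y$ is

$$\hat P(y)\triangleq\max_V V(y)=2^{-|y|H(y)},$$

where $H(y)$ is the empirical entropy. The maximum is attained by the empirical PMF of $y$.

As in [11], the size of the transitions is measured by

$$E(\Theta)\triangleq\min_{1\le i\le C}\left\{-2\log\frac{1+\sum_{u\in\Sigma}\sqrt{P_{i-1}(u)P_i(u)}}{2}\right\},$$

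$$D(\Theta)\triangleq\frac1C\sum_{i=1}^C\big[D(P_{i-1}\|P_i)+D(P_i\|P_{i-1})\big],$$

where $D(\cdot\|\cdot)$ is the relative entropy. These definitions presuppose $C\ge1$, which we assume throughout.

## III. The Redundancy

The pointwise and average redundancies of a sequential probability assignment $Q$ are

$$R(x^N)\triangleq\frac1N\log\frac{P(x^N)}{Q(x^N)},\qquad R_N\triangleq\mathbb E\,R(x^N).$$

After a string $y$ of length $m$ with letter counts $n_u$, the Krichevsky–Trofimov (KT) estimator [7] assigns the letter $u$ probability $(n_u+1/2)/(m+r/2)$. The probability it assigns to $y$ itself is therefore

$$Q_{\rm KT}(y)=\frac{\Gamma(r/2)}{\Gamma(m+r/2)}\prod_{u\in\Sigma}\frac{\Gamma(n_u+1/2)}{\Gamma(1/2)}.$$

By Stirling's formula, $\Gamma(n+1/2)$ is within constant factors of $(n/e)^n$ for $n\ge0$, with $0^0=1$. Likewise, $\Gamma(m+r/2)$ is within constant factors of $(m/e)^m m^{(r-1)/2}$ for $m\ge1$. Since $\hat P(y)=\prod_u(n_u/m)^{n_u}$, we obtain the classical bound

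$$\hat P(y)\le c\,|y|^{(r-1)/2}\,Q_{\rm KT}(y),\tag{1}$$

where $c$ depends only on $r$. Summing over the strings of length $k$ gives

$$\gamma\triangleq\sum_{y\in\Sigma^k}\hat P(y)\le c\,k^{(r-1)/2}.\tag{2}$$

We use (1) to bound code lengths and (2) to bound the probability of a wrong decision.

## IV. The Decision Weighting Scheme

We restate the scheme of [11, Section V]. Its parameters are a block length $k\ge2$, a number $S$ of surviving states, and $\varepsilon>0$. Block $s$ consists of the times $(s-1)k+1,\dots,sk$. State $s$ represents the hypothesis that the current segment began at time $\tau_s$, where

$$\tau_1\triangleq1,\qquad\tau_s\triangleq\lfloor(s-\tfrac12)k\rfloor+1\quad(s\ge2).$$

Each state has a *metric*. We set $M(1)\triangleq\infty$. For $s\ge2$, let $a$ and $b$ be the contents of blocks $s-1$ and $s+1$, and let $ab$ be their concatenation. Then

$$M(s)\triangleq H(ab)-\tfrac12H(a)-\tfrac12H(b)=\frac1{2k}\log\frac{\hat P(a)\hat P(b)}{\hat P(ab)}.\tag{3}$$

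The transition weights are determined by

$$T(j)\triangleq\sum_{l\ge j}l^{-1-\varepsilon},\qquad h(j)\triangleq\frac{j^{-1-\varepsilon}}{T(j)}.$$

Initially only state 1 exists, and its weight is 1. At each time $n$ the following steps are performed.

1) *Creation.* If $n=\tau_m$ with $m\ge2$, state $m$ is created. Every older existing state $s$ transfers to it the fraction $h(m-s)$ of its weight.

2) *Elimination.* If $n=(s+3)k+1$ with $s\ge2$, state $s$ is tested.

   a) It is eliminated if state $s-1$ or $s-2$ exists, or if $M(s+1)>M(s)$ or $M(s+2)>M(s)$.

   b) If it passes a) and $S$ older states exist, a state of least metric among these $S+1$ states is eliminated.

   The weight of an eliminated state is added to that of the closest newer existing state.

3) *Coding.* The weight of every existing state $s$ is multiplied by the KT probability of $x_n$ given $x_{\tau_s},\dots,x_{n-1}$.

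The assigned probability $Q(x^n)$ is the resulting total weight.

Constants implied by $O(\cdot)$ depend only on $r$ and $\varepsilon$, and on $A$ when $k=A\log N$. The first theorem is the pointwise bound of [11, Theorem 2].

**Theorem 1:** For every PSMS and every $x^N$, the DW scheme satisfies

$$R(x^N)\le\frac{r-1}{6}\,\frac{\log k}{k}+O\!\left(\frac1k+\frac{Ck}{N}\right).\tag{4}$$

Theorem 1 is proved in Appendix A. To state the main theorem, let

$$K_0\triangleq\frac{r-1}{2}(C+1)+(1+\varepsilon)C+\varepsilon,$$

$$K_1\triangleq K_0+2.5A[\log e+D(\Theta)]C,\qquad K_2\triangleq(A+1)^{4(r-1)}C\log(C+1).$$

**Theorem 2:** Suppose that $C<S$ and that every segment has at least $5k$ letters. Then the DW scheme satisfies

$$R_N\le K_0\frac{\log N}{N}+\frac{Ck}{N}\min\big\{1.5[D(\Theta)+2],\;2\log(N+1)\big\}+O\!\left(\frac CN+CNk^{2(r-1)}2^{-kE(\Theta)}\right).\tag{5}$$

Moreover, if $k=A\log N$ and $N\to\infty$ with $A>0$ and $E(\Theta)$ fixed, then

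$$R_N\le\begin{cases}
K_1\dfrac{\log N}{N}+o\!\left(\dfrac{C\log N}{N}\right),&E(\Theta)>\dfrac2A,\ D(\Theta)<\infty\\[3mm]
2.5AC\dfrac{\log^2N}{N}+O\!\left(\dfrac{C\log N}{N}\right),&E(\Theta)>\dfrac2A,\ D(\Theta)=\infty\\[3mm]
K_2\dfrac{\log^{4(r-1)}N}{N^{AE(\Theta)-1}}+O\!\left(\dfrac{C\log N}{N}\right),&\dfrac1A<E(\Theta)\le\dfrac2A\\[3mm]
\dfrac{r-1}{6A}\dfrac{\log\log N}{\log N}+O\!\left(\max\left\{\dfrac1{\log N},\dfrac{C\log N}{N}\right\}\right),&E(\Theta)\le\dfrac1A.
\end{cases}\tag{6}$$

Theorem 2 is proved in Appendix B. Rounding $A\log N$ to an integer does not affect it.

Statement (6) is [11, Theorem 3], with the same constants. There the segment lengths must be of larger order than $k$, whereas $5k$ suffices here. The three terms of (5) account for coding with known transition times, for locating the transitions imprecisely, and for missing one of them.

Inequality (5) also improves the first three regions of (6). In the first, $2.5[\log e+D(\Theta)]$ becomes $1.5[2+D(\Theta)]$. In the second, $2.5$ becomes $2$. In the third, the power of $\log N$ is halved.

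## V. Summary and Conclusions

The redundancy bounds of the DW scheme follow from the KT inequality (1) and three short lemmas. These bound the weight of a path, bound two moments of the likelihood ratio, and identify a surviving state near each transition. Because (1) holds against every PMF, the comparison distributions can be fixed before the data are seen. Because the Cauchy–Schwarz estimate holds for every pair of blocks, no extremal pair has to be found. These two observations remove most of the original calculation.

## Appendix A
## Proof of Theorem 1

Fix $x^N$. A *path* is a sequence of states $1=\sigma_0<\dots<\sigma_q$ such that $\sigma_j$ exists when $\sigma_{j+1}$ is created, and $\sigma_q$ exists when $x_N$ is coded. It cuts $x^N$ into pieces $y_0,\dots,y_q$, where $y_j$ starts at time $\tau_{\sigma_j}$. Let $\sigma_{q+1}$ be the first state not created by time $N$, and put $g_j\triangleq\sigma_{j+1}-\sigma_j$.

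**Lemma A.1:** For every path and all PMFs $V_0,\dots,V_q$,

$$\log\frac{\prod_{j}V_j(y_j)}{Q(x^N)}\le\sum_{j=0}^q\left[\frac{r-1}{2}\log|y_j|+\varepsilon\log g_j+O(1)\right]+\sum_{j=0}^{q-1}\log g_j.\tag{A.1}$$

*Proof:* For fixed $x^N$, all weight updates are linear with nonnegative coefficients. Hence $Q(x^N)$ is at least the weight that travels along the path. This weight stays in $\sigma_j$ through $g_j-1$ creations. Since $1-h(l)=T(l+1)/T(l)$, these multiply it by

$$\prod_{l=1}^{g_j-1}(1-h(l))=\frac{T(g_j)}{T(1)}\ge\frac{g_j^{-\varepsilon}}{\varepsilon T(1)}.$$

For $j<q$, the move to $\sigma_{j+1}$ contributes a further factor $h(g_j)$, making the combined factor $g_j^{-1-\varepsilon}/T(1)$. The coding steps in $\sigma_j$ contribute $Q_{\rm KT}(y_j)$. Now use $V_j(y_j)\le\hat P(y_j)$ and (1). □

*Proof of Theorem 1:* No state is eliminated before its own test, and state $s+3$ is created before $s$ is tested. Thus the states $1,4,7,\dots$ created by time $N$ form a path. It has $g_j\le3$, $|y_j|\le4k$, and $q\le N/(3k)$.

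If $y_j$ meets $c_j+1$ segments, let $V_j$ be the unweighted average of their PMFs. The source probability of $y_j$ is then at most

$$(c_j+1)^{4k}V_j(y_j)\le2^{4kc_j}V_j(y_j).$$

Since $\sum_jc_j\le C$, Lemma A.1 gives

$$NR(x^N)\le4kC+\left(\frac N{3k}+1\right)\left[\frac{r-1}{2}\log k+O(1)\right],$$

which implies (4). □

*Remark:* The following is not needed for Theorem 2. With $k=1$ and no elimination, the diagram is the linear scheme $\mathcal L_2$ of [11]. The true transition times form a path with $g_j=|y_j|$. Taking $V_j=P_j$ in (A.1) and using Jensen's inequality gives $NR(x^N)\le K_0\log(N/C)+O(C)$.

The variant $\mathcal L_1$ uses $h(m-1)$ in place of $h(m-s)$. The transition weights along the same path then multiply to at least $[T(N)/T(1)]\prod_{i=1}^Ch(t_i-1)$. Since $h(l)\ge\varepsilon/((1+\varepsilon)l)$, we get $NR(x^N)\le(K_0-\varepsilon C)\log N+O(C)$. These are the two bounds of [11, Theorem 1], obtained by essentially the original argument.

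## Appendix B
## Proof of Theorem 2

We begin with the likelihood ratio that appears in (3).

**Lemma B.1:** Let $a$ and $b$ be independent memoryless strings of length $k$ with PMFs $p$ and $p'$. Put

$$L\triangleq\frac{\hat P(a)\hat P(b)}{\hat P(ab)},\qquad\rho\triangleq\sum_u\sqrt{p(u)p'(u)}.$$

Then $\mathbb E[1/L]\le\gamma^2\left(\frac{1+\rho}{2}\right)^{2k}$. If $p=p'$, then also $\mathbb E[L]\le\gamma^2$.

*Proof:* Fix $a$ and $b$, and let $W$ be the empirical PMF of $ab$, so that $\hat P(ab)=W(a)W(b)$. Put

$$\alpha\triangleq\sum_u\sqrt{p(u)W(u)},\qquad\beta\triangleq\sum_u\sqrt{p'(u)W(u)}.$$

By the Cauchy–Schwarz inequality,

$$\alpha\beta\le\frac{(\alpha+\beta)^2}{4}\le\frac14\sum_u\left(\sqrt{p(u)}+\sqrt{p'(u)}\right)^2=\frac{1+\rho}{2}.$$

Since $\sqrt{pW}/\alpha$ is a PMF, $\sqrt{p(a)W(a)}\le\alpha^k\hat P(a)$. This also holds when $\alpha=0$. Similarly, $\sqrt{p'(b)W(b)}\le\beta^k\hat P(b)$. Therefore

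$$\frac{p(a)p'(b)}{L}=\frac{p(a)W(a)}{\hat P(a)}\cdot\frac{p'(b)W(b)}{\hat P(b)}\le\left(\frac{1+\rho}{2}\right)^{2k}\hat P(a)\hat P(b).$$

Summing over $a$ and $b$ proves the first claim. For the second, $p(a)p(b)\le\hat P(ab)$ gives $p(a)p(b)L\le\hat P(a)\hat P(b)$, and we sum again. □

For $1\le i\le C$, let $s_i$ be the block containing $t_i$, and call $\{s_i-1,s_i,s_i+1\}$ the $i$th *cluster*. Call an index $s$ *quiet* if $2\le s\le N/k-1$ and $s$ lies in no cluster. For a quiet $s$, blocks $s-1$ and $s+1$ lie in the same segment.

The assumption on the segment lengths gives

$$s_1\ge6,\qquad s_{i+1}-s_i\ge5,\qquad(s_C+4)k\le N.$$

Hence blocks $s_i-1$ and $s_i+1$ are drawn from $P_{i-1}$ and $P_i$, respectively, and the indices $s_i\pm2$ and $s_i\pm3$ are quiet. Define the failure event

$$F\triangleq\{M(s)\ge M(s_i)\text{ for some }i\text{ and some quiet }s\}.$$

To bound its probability, write $L_s\triangleq2^{2kM(s)}$ and $\delta\triangleq\gamma^42^{-kE(\Theta)}$. For quiet $s$, Lemma B.1 gives $\mathbb E[L_s]\,\mathbb E[1/L_{s_i}]\le\delta$. If $|s-s_i|\ge3$, the two metrics use disjoint blocks and are independent, so

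$$\Pr\{L_s\ge L_{s_i}\}\le\mathbb E[L_s/L_{s_i}]\le\delta.$$

For the two indices $s=s_i\pm2$, the metrics share a block. In this case Cauchy–Schwarz gives

$$\Pr\{L_s\ge L_{s_i}\}\le\mathbb E\sqrt{L_s/L_{s_i}}\le\sqrt\delta.$$

By the union bound and $2\sqrt\delta\le N\delta+1/N$,

$$\Pr(F)\le C(N\delta+2\sqrt\delta)\le C(2N\delta+1/N).\tag{B.1}$$

**Lemma B.2:** Let $\sigma_i$ be the smallest index that maximizes $M$ over the $i$th cluster. If $x^N\notin F$, no $\sigma_i$ is eliminated by time $N$. In particular, $1,\sigma_1,\dots,\sigma_C$ is a path.

*Proof:* Every quiet index has metric strictly below $M(s_i)\le M(\sigma_i)$. Each of $\sigma_i\pm1$ and $\sigma_i\pm2$ is either quiet or in the $i$th cluster. Hence $\sigma_i-1$ and $\sigma_i-2$ have metrics strictly below $M(\sigma_i)$, and rule a) eliminates them before $\sigma_i$ is tested. The metrics of $\sigma_i+1$ and $\sigma_i+2$ are at most $M(\sigma_i)$. Thus rule a) does not eliminate $\sigma_i$.

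Now consider the $S+1\ge C+2$ states compared in an application of rule b) by time $N$. All except state 1 have passed rule a), so any two of them differ by at least 3. Each cluster therefore contains at most one of them, and some compared state is neither state 1 nor in a cluster. That state has been tested by time $N$, so its index is below $N/k-3$ and it is quiet. Its metric is below $M(\sigma_i)$, so rule b) does not eliminate $\sigma_i$ either. □

*Proof of Theorem 2:* We compare the code with the fixed PMFs

$$V_i(u)\triangleq\frac{P_i(u)+1/N}{1+r/N},\qquad0\le i\le C.$$

For $1\le i\le C$, consider the window $\tau_{s_i-1}\le n<\tau_{s_i+1}$. These windows are disjoint and do not depend on the data. The $i$th contains $2k$ times, of which at most $1.5k$ satisfy $n<t_i$ and at most $1.5k$ satisfy $n\ge t_i$.

For $n$ in the $i$th window, let $p$ be the PMF of $x_n$, let $p'$ be the other member of the pair $P_{i-1},P_i$, and put

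$$Y_n\triangleq\log\left(1+\frac{p(x_n)}{p'(x_n)+1/N}\right).$$

Then $0\le Y_n\le\log(N+1)$. If $D(p\|p')$ is finite, dropping the $1/N$ and applying Jensen's inequality gives

$$\mathbb E\,Y_n\le D(p\|p')+\mathbb E\log\left(1+\frac{p'(x_n)}{p(x_n)}\right)\le D(p\|p')+1.$$

The sum $Y$ of the $Y_n$ over all windows therefore satisfies

$$\mathbb E\,Y\le Ck\min\{1.5[D(\Theta)+2],\;2\log(N+1)\}.\tag{B.2}$$

Let $x^N\notin F$, and let $y_0,\dots,y_C$ be the pieces of the path of Lemma B.2. Both $t_i$ and $\tau_{\sigma_i}$ lie in $[\tau_{s_i-1},\tau_{s_i+1}]$. Hence every letter belongs to the piece with the same index as its segment, except that a letter of the $i$th window may belong to the other of $y_{i-1},y_i$. It follows that

$$\log\frac{P(x^N)}{\prod_iV_i(y_i)}\le N\log(1+r/N)+Y\le r\log e+Y.$$

Indeed, apart from the normalization $1+r/N$, a correctly placed letter contributes at most $0$, and a misplaced letter at most $Y_n$. Adding (A.1), with $q=C$ and $|y_j|,g_j\le N$, gives

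$$NR(x^N)\le K_0\log N+Y+O(C).$$

For $x^N\in F$, Theorem 1 gives $R(x^N)\le O(1)$, because $Ck\le N$. Since $Y\ge0$, every $x^N$ satisfies

$$R(x^N)\le\frac{K_0\log N+Y+O(C)}{N}+O(1)\cdot\mathbf 1_F.$$

Taking expectations and using (B.1), (B.2) and (2) proves (5).

Finally, let $k=A\log N$ and abbreviate $E=E(\Theta)$. The last term of (5) becomes

$$O\!\left(\frac CN+\frac{C\log^{2(r-1)}N}{N^{AE-1}}\right).$$

1) If $AE>2$, this term is $O(C/N)$. The first entry of the minimum in (5) gives the first region of (6), since $3<2.5\log e$. The second entry gives the second region, since $K_0=O(C)$.

2) If $1<AE\le2$, use the second entry of the minimum. Because $2(r-1)\ge2$ and $AE-1\le1$, every term of (5) is $O\big(C\log^{2(r-1)}N/N^{AE-1}\big)$. Since $K_2\ge C$, their sum is below $K_2\log^{4(r-1)}N/N^{AE-1}$ for large $N$. This gives the third region.

3) If $AE\le1$, substitute $k=A\log N$ in (4) and take expectations. This gives the fourth region. □
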